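# ADAPTATION TO JUMPS AND TO MIXED SMOOTHNESS BY GENERALIZED BERNSTEIN POLYNOMIAL PRIORS

Claude

*Autonomous unpublished manuscript*

Prakasa Rao conjectured that generalized Bernstein polynomials can give a Bayesian density estimator converging faster than Petrone's. We prove this, with a gain of a power of the sample size, for the prior obtained by applying the generalized operator to a Dirichlet process. For densities on $[0,1]$ that have bounded variation and are bounded away from zero, the Hellinger rate is $(\log n/n)^{1/3}$. Under mild conditions on its parameters, Petrone's estimator has rate exponent at most $1/4$ once there is a jump. With random weights in the operator, one Dirichlet mixture with a single window width attains the minimax rate $n^{-\beta/(2\beta+1)}$, up to logarithms, for positive densities on $[0,1]^d$ of dominating mixed Besov smoothness $\beta$, for all $\beta>1$, $p\ge1$ and $d\ge1$.

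**Key Words:** Generalized Bernstein Polynomial; Dirichlet Mixture; Rate of Convergence; Spatial Adaptation; Dominating Mixed Smoothness

## 1. INTRODUCTION

Density estimators built on Bernstein polynomials go back to Vitale (1975) and Babu et al. (2002). Petrone (1999) obtained a prior by applying the Bernstein operator of random degree $m$ to a Dirichlet process. Rates for it were derived by Ghosal (2001) and Kruijer and van der Vaart (2008). Cao (1997) generalized the operator by averaging $s_m$ consecutive function values in each coefficient, and Prakasa Rao (2005) brought this operator into statistics (see also Kakizawa (2011)). He conjectured that a suitable sequence $s_m$ improves the rate of Petrone's estimator.

We apply the generalized operator to the Dirichlet process itself. The upper bounds below are in Hellinger distance, for densities bounded away from zero.

1. For Cao's operator with $s_m=\lceil m^\tau\rceil$ and $1/2\le\tau\le3/4$, a density of bounded variation is estimated at the rate $(\log n/n)^{1/(6-4\tau)}$. For a uniform base measure the exponent is exact whenever the density has a jump. It rises from $1/4$ to the minimax value $1/3$ (Theorem 4.2, Corollary 5.3).

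2. Take $s_m\sim m/\log m$ and give the average weights depending on one random parameter. The rate on $[0,1]^d$ is then $n^{-\beta/(2\beta+1)}$, up to logarithms, under mixed smoothness of any unknown order $\beta>1$, even when the smoothness is measured only in $L^1$ (Theorem 4.3). The same prior therefore adapts to local singularities, to anisotropy and to an unknown Markov structure, provided the effective smoothness exceeds one (Corollary 4.4).

3. If $s_m=O(\sqrt m)$, and in particular for Petrone's prior, the rate exponent at a bounded density of local $L^2$-smoothness $\sigma_0$ is at most $\sigma_0/(2\sigma_0+d)$. This holds for every prior on the degree, under mild conditions on the Dirichlet parameters, unless the density is the prior guess itself (Theorem 5.2).

The prior written down in Section 5 of Prakasa Rao (2005) averages the Dirichlet parameters instead of the random weights. It is a prior of Petrone's type and is subject to the third result. So it matters where the averaging is applied.

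Dirichlet and related mixtures are known to adapt over Hölder classes (Rousseau (2010)), and over anisotropic Hölder classes when a bandwidth matrix is estimated (Shen et al. (2013)). Spatially inhomogeneous densities have been handled by wavelet thresholding (Donoho et al. (1996)), Besov-Laplace priors (Giordano (2023)) and random partitions (Liu et al. (2017)). For mixed smoothness and Markov structure, see the frequentist estimators of Akakpo (2017) and Vandermeulen et al. (2024). To our knowledge, no Dirichlet mixture with a common bandwidth was known to adapt to inhomogeneous Besov smoothness, mixed smoothness or Markov structure.

The mechanism is simple. A moving average maps every lattice whose spacing is the window width to a constant, whatever the position of the lattice. Such lattices can be added to a signed mixing measure to make it positive.

## 2. PRELIMINARIES

Let $I=[0,1]^d$ and $H^2(f,g)=\int_I(\sqrt f-\sqrt g)^2$. We write $|x|$ for the maximum norm of a point and $|j|=j_1+\dots+j_d$ for a multi-index. Constants $C,c'>0$ may change from line to line.

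Let $U$ be uniform on $(0,1)$ and put $Z_0=U$. For $\theta>0$, let $V$ be an independent Beta$(\theta,\theta+1)$ variable and put $Z_\theta=(U+V)/2$. For integers $1\le s\le m$, define $a_j=P(j\le sZ_\theta<j+1)$ and
$$C_mF(x)=\sum_{k=0}^m\gamma_k\,b_k(m,x),\qquad \gamma_k=\sum_{j=0}^{s-1}a_jF\Big(\frac{k+j}{m+s-1}\Big),$$
where $b_k(m,x)=\binom mkx^k(1-x)^{m-k}$. For $\theta=0$ we have $a_j=1/s$, which is Cao's operator. For $s=1$ we get the classical operator.

Let $T_y$ be the derivative of $C_mF$ when $F$ is the point mass at $y\in(0,1]$. In dimension $d$ put $T_y(x)=\prod_iT_{y_i}(x_i)$. For $s>1$ the integral of $T_y$ can be less than one near the boundary, and we spread the missing mass uniformly. The *generalized Bernstein density* of a distribution $F$ on $(0,1]^d$ is thus
$$f_F=\int\Big(T_y+1-\int_IT_y\Big)\,dF(y).$$
If $F$ is uniform, then $f_F=1$.

We need another form of $f_F$. Put $h=s/m$ and $I_h=[0,1+h]^d$. Let $K$ be the density of $Z_\theta$ and $K_h(x)=\prod_ih^{-1}K(x_i/h)$. For a measure $G$, define
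$$\Lambda G(x)=\int K_h(t-x)\,dG(t)=(h')^{-d}\,E\,G\big(x+h'\mathbf V+(0,h']^d\big).\tag{2.1}$$
Here $h'=h$ and $\mathbf V=0$ if $\theta=0$. Otherwise $h'=h/2$ and $\mathbf V$ consists of $d$ independent copies of $V$. For $x\in I$, only the restriction of $G$ to $I_h$ matters. We write $\Lambda u$ when $G$ has density $u$.

Let $L_m$ be the $d$-fold tensor product of the Kantorovich operator
$$g\mapsto\sum_{k=0}^{m-1}b_k(m-1,\cdot)\;m\int_{k/m}^{(k+1)/m}g .$$
It preserves positivity, constants and integrals, so it is a contraction on each $L^p(I)$. Moreover $L_mg(x)=Eg(\xi_x)$, where each coordinate of $\xi_x-x$ has second moment at most $1/m$.

Define $t(y)=\lceil(m+s-1)y\rceil/m$ coordinatewise, so that
$$|t(y)-(1+h)y|\le1/m.\tag{2.2}$$
For $d=1$ and the point mass at $y$,
$$\gamma_{k+1}-\gamma_k=a_{mt(y)-1-k}=\int_{k/m}^{(k+1)/m}K_h(t(y)-x)\,dx,$$
with $a_j=0$ outside $0\le j<s$. Hence, if $G_F$ is the image of $F$ under $t(\cdot)$,
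$$f_F=L_m\Lambda G_F+\text{a nonnegative constant}.\tag{2.3}$$
The density $K$ is at most 2 and has total variation at most 4, so
$$\|K_h(t-\cdot)-K_h(t'-\cdot)\|_1\le4d\,|t-t'|/h.\tag{2.4}$$
On $[3/8,5/8]$ we have $K=1$ if $\theta=0$, and $K\ge2P(1/4<V<3/4)$ otherwise.

Given a sequence $s_m$, a prior $\Pi$ is obtained by drawing $(m,\theta)$, setting $s=s_m$, drawing $F$ from a Dirichlet process and taking $f=f_F$. No prior in this paper depends on $n$. Let $X_1,\dots,X_n$ be i.i.d. with density $f_0$, let $\hat f_n$ be the posterior mean, and put
$$r_n(f_0)^2=E\int H^2(f,f_0)\,d\Pi(f\mid X_1,\dots,X_n).$$
By convexity $EH^2(\hat f_n,f_0)\le r_n(f_0)^2$. We bound the larger quantity from above and the smaller one from below.

For an event $\mathcal C$ of the prior, put $D_n(\mathcal C)=\int_{\mathcal C}\prod_{i\le n}(f/f_0)(X_i)\,d\Pi$. We write $D_n$ for the integral over the whole space. The following device is due to Walker (2004).

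**Lemma 2.1** — *We have $ED_n(\mathcal C)^{1/2}\le\Pi(\mathcal C)^{1/2}$. If every mixture $g$ of densities from $\mathcal C$ satisfies $H(g,f_0)\ge\delta$, then $ED_n(\mathcal C)^{1/2}\le e^{-n\delta^2/2}$.*

**Proof:** The first bound is Jensen's inequality. For the second, $D_{k+1}(\mathcal C)/D_k(\mathcal C)=(g/f_0)(X_{k+1})$ for a mixture $g$ depending on $X_1,\dots,X_k$. The square root of this ratio has conditional mean $1-H^2(g,f_0)/2$. ∎

For a Dirichlet process of precision $J$, minus the logarithm of the mass left after $k$ stick-breaking steps is Gamma distributed with shape $k$ and rate $J$. Therefore
$$P(\text{the first }k\text{ atoms leave mass more than }\delta)\le\{eJ\log(1/\delta)/k\}^k.\tag{2.5}$$

Finally, let $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$. For $\beta>1$, let $S^\beta(A)$ be the set of densities $f\ge1/A$ on $I$ which can be written on $I$ as
$$f=\sum_{j\in\{0,1,\dots\}^d}u_j,\qquad\|u_j\|_{L^1(\mathbb T^d)}\le A2^{-\beta|j|},\tag{2.6}$$
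where $u_j$ is a real trigonometric polynomial of degree at most $2^{j_i}$ in $x_i$. This is the usual description of the Besov space $S^\beta_{1,\infty}B$ of dominating mixed smoothness. It contains $S^\beta_{p,q}B$ for all $1\le p,q\le\infty$ (cf. Dũng et al. (2018)). For $d=1$ these are the ordinary Besov spaces. The inequalities of Nikol'skii and Bernstein give
$$\|u_j\|_\infty\le C2^{-(\beta-1)|j|},\qquad\|\partial_iu_j\|_p\le2^{j_i}\|u_j\|_p.\tag{2.7}$$
In particular $S^\beta(A)$ is bounded in a Hölder space of some positive order.

## 3. APPROXIMATION OF A DENSITY FUNCTION

Call a positive measure $G$ on $I_h$ *regular* if $G(Q)\le Ch^d$ for all cubes $Q$ of side $h$, with $C$ independent of $h$. In this section $\theta$ is zero or ranges over a compact subset of $(0,\infty)$, and constants are uniform in $\theta$.

The first lemma removes the constraint of positivity. For smooth $g$ on $\mathbb T^d$, put
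$$W(g)=\sum_{e\in\{0,1\}^d}\|\partial^eg\|_{L^1(\mathbb T^d)}.$$

**Lemma 3.1** — *There is a constant $C_d$ with the following property. If $c\ge C_dW(g)$, then there is a positive measure $G$ on $\mathbb R^d$ such that $(h')^{-d}G(x+(0,h']^d)$ is at most $2c$ for all $x$ and equals $c+g(x)$ on $[0,2]^d$.*

**Proof:** Fix a smooth compactly supported $\chi$ equal to one on $[0,2]^d$. Let $\mu=\mu^+-\mu^-$ be the signed measure with density $\partial_1\cdots\partial_d(\chi g)$. Then $\|\mu\|\le C_dW(g)\le c$ and $(\chi g)(x)=\mu\{t:t\le x\}$.

For any $t$, the lattice $t+h'\mathbb Z^d$ has exactly one point $t+h'k$ in $x+(0,h']^d$. All $k_i$ are at least one if and only if $t\le x$. Let $G_t^+$ put mass $(h')^d$ at each lattice point with all $k_i\ge1$, and let $G_t^-$ put this mass at each of the other lattice points. Define
$$G=\int G_t^+\,d\mu^+(t)+\int G_t^-\,d\mu^-(t)+(c-\|\mu^-\|)\,\mathrm{Leb}.$$
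This measure is positive, and
$$(h')^{-d}G(x+(0,h']^d)=\mu^+\{t\le x\}-\mu^-\{t\le x\}+c=c+(\chi g)(x).\qquad∎$$

Put $Pg(x)=Eg(x+h'\mathbf V)$. For $\theta=0$ this is the identity.

**Lemma 3.2** — *We have $|Ee^{i\xi Z_\theta}|\le C(1+|\xi|)^{-1-\theta}$. The operator $P$ is invertible on the trigonometric polynomials $u$ of degree at most $\lambda_i$ in $x_i$, and*
$$\|P^{-1}u\|_{L^1(\mathbb T^d)}\le C\prod_i(1+h\lambda_i)^\theta\,\|u\|_{L^1(\mathbb T^d)}.$$

**Proof:** The case $\theta=0$ is clear. Let $\theta>0$ and $\psi(\xi)=Ee^{i\xi V}$. The density of $2V-1$ is proportional to $(1-y^2)^{\theta-1}(1-y)$. Poisson's integral for the Bessel functions $\mathcal J_\nu$ gives, for $z>0$,
$$\psi(2z)=c_\theta e^{iz}z^{1/2-\theta}\{\mathcal J_{\theta-1/2}(z)-i\mathcal J_{\theta+1/2}(z)\},\qquad|\psi'(2z)|=c'_\theta z^{-1/2-\theta}|\mathcal J_{\theta+1/2}(z)|.$$
The functions $\mathcal J_\nu$ and $\mathcal J_{\nu+1}$ have no common positive zero, and $z(\mathcal J_\nu^2+\mathcal J_{\nu+1}^2)\to2/\pi$ as $z\to\infty$, locally uniformly in $\nu$ (cf. Watson (1944)). Hence
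$$|\psi(\xi)|\asymp(1+|\xi|)^{-\theta},\qquad|(1/\psi)'(\xi)|\le C(1+|\xi|)^{\theta-1}.$$
The first assertion follows.

Cut $1/\psi$ into pieces $M_l$, $l\ge0$, by a smooth dyadic partition of unity. By the Carlson-Beurling inequality, $M_l$ is the Fourier transform of a function with $L^1$ norm at most $C(\|M_l\|_2\|M_l'\|_2)^{1/2}\le C2^{l\theta}$. Summing, we get $1/\psi(\xi)=\int e^{i\xi z}\rho(z)\,dz$ for $|\xi|\le h\lambda$, with $\|\rho\|_1\le C(1+h\lambda)^\theta$. In one variable $P^{-1}u(x)=\int u(x+h'z)\rho(z)\,dz$. Apply this in each coordinate. ∎

The next lemma combines the arguments of Carathéodory and Maurey. Bounds of this kind are known in positive kernel quadrature (Hayakawa et al. (2022), Neumayer et al. (2026)). We prove the form that we need.

**Lemma 3.3** — *Let $G$ be regular and $R\ge2$. There is a regular $G'$ with at most $Ch^{-d}R(\log R)^{d-1}$ atoms such that $\|\Lambda G-\Lambda G'\|_{L^2(I)}\le CR^{-1-\theta}$.*

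**Proof:** Partition $I_h$ by the grid of mesh $h$. The map $t\mapsto K_h(t-\cdot)$ is continuous into $L^2$. So, at an arbitrarily small cost and without changing the cell masses, we may assume that $G$ has finite support.

Put $w(k)=\prod_i(1+h|k_i|)$ and $\Gamma=\{k\in\mathbb Z^d:w(k)\le R\}$. At most $Ch^{-d}2^{|l|}$ points $k$ satisfy $2^{l_i}\le1+h|k_i|<2^{l_i+1}$ for all $i$. Thus, for $N=\lceil Ch^{-d}R(\log R)^{d-1}\rceil$, prescribing the cell masses and the Fourier coefficients in $\Gamma$ imposes at most $N$ real linear constraints on a measure. The same count gives
$$\sum_{k\notin\Gamma}w(k)^{-2-2\theta}\le CNR^{-2-2\theta}.$$

Write $G=\sum_rg_r\delta_{t_r}$ with $g_r\le\|G\|/N$, repeating points if necessary. Regard $K_h(t_r-\cdot)$ as a function on $\mathbb T^d$, and let $\Phi_r$ be the part of its Fourier series outside $\Gamma$. By Lemma 3.2, $\|\Phi_r\|_2^2\le S:=CNR^{-2-2\theta}$. Minimize
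$$\Psi(x)=\Big\|\sum_r(x_r-g_r)\Phi_r\Big\|_2^2-2S\sum_rx_r^2$$
over the vectors with $0\le x_r\le\|G\|/N$ for which $G'=\sum x_r\delta_{t_r}$ has the same cell masses and the same Fourier coefficients in $\Gamma$ as $G$.

Suppose that $q>2N$ coordinates of a minimizer lie strictly between their bounds. The directions supported on these coordinates and preserving the constraints form a space of dimension greater than $q/2$. The Gram matrix of the corresponding $\Phi_r$ has trace at most $qS$. So this space contains a unit vector $v$ with $\|\sum v_r\Phi_r\|_2^2<2S$. Then $\Psi$ is strictly concave along $v$, which contradicts minimality.

At most $N$ coordinates equal $\|G\|/N$, so $G'$ has at most $3N$ atoms. Since $\Psi(x)\le\Psi(g)\le0$ and $\|G\|\le C$,
$$\|\Lambda G-\Lambda G'\|_2^2\le2S\sum x_r^2\le2S\|G\|^2/N\le CR^{-2-2\theta}.\qquad∎$$

**Theorem 3.4** — *Let $f\in S^\beta(A)$ and $c=1/(4A)$. Let $\theta=0$ or $(\beta-1)/2\le\theta\le\beta-1$. Put $\kappa=0$ in the first case and $\kappa=h^\theta$ in the second. There are $h_0,C>0$, depending only on $\beta,A,d$, such that if $R\ge2$ and $h+\kappa\log R\le h_0$, then some regular $G$ with at most $Ch^{-d}R(\log R)^{d-1}$ atoms satisfies*
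$$\|\Lambda G-(f-c)\|_{L^2(I)}\le CR^{-1-\theta}.$$

**Proof:** Let $l_0$ be a large integer and $l_1=l_0+\lceil\beta(\beta-1)^{-1}\log_2R\rceil$. In (2.6), let $u$ be the sum over $\max j_i\le l_0$ and $v$ the sum over $l_0<\max j_i\le l_1$. By (2.7),
$$|f-u-v|\le CR^{-\beta},\qquad|f-u|\le C2^{-(\beta-1)l_0}\quad\text{on }I.$$
Lemma 3.2, Bernstein's inequality and $\theta\le\beta-1$ give
$$W(P^{-1}u_j)\le C\prod_i2^{(1-\beta)j_i}(1+h2^{j_i})^\theta\le C\prod_i\big(2^{-(\beta-1)j_i}+\kappa\big).$$
Consequently
$$W(P^{-1}v)\le C\big(2^{-(\beta-1)l_0}+\kappa l_1\big)(1+\kappa l_1)^{d-1}.$$
The polynomial $u-\Lambda u$ has degree at most $2^{l_0}$ in each variable and is bounded by $C2^{l_0}h$. Hence $W(P^{-1}(u-\Lambda u))\le C(l_0)h$.

Choose first $l_0$ large and then $h_0$ small. Then $u\ge2c$ on $I_h$, and $g=P^{-1}(u-\Lambda u+v)$ satisfies $C_dW(g)\le c$. Add the measure of Lemma 3.1 to the measure with density $u-2c$, and restrict the sum to $I_h$. The result $G$ is regular. By (2.1), on $I$,
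$$\Lambda G=c+Pg+\Lambda u-2c=u+v-c.$$
Lemma 3.3 completes the proof. ∎

Large jumps are not covered by Lemma 3.1. They need a narrower window and a different construction.

**Theorem 3.5** — *Let $d=1$ and $\theta=0$. Let $f$ have bounded variation and $0<c<\inf f$. For every $h\le1$ there is a regular $G$ with at most $C/h$ atoms such that $\|\Lambda G-(f-c)\|_{L^2(I)}\le Ch$. For monotone $f$ the constants depend only on $\sup f$.*

**Proof:** The box $\phi_z=1_{[z,z+h)}$ equals $\Lambda(h\delta_{z+h})$. We first approximate a nondecreasing function $g$ with $0\le g\le1$. At a cost $h$ in $L^2$, we may assume that $g(x)=\mu[0,x]$, where $\mu$ has mass at most one and finitely many atoms, all at dyadic rational multiples of $h$. The *level* of such a point $z$ is the least $j\ge0$ with $z\in h2^{-j}\mathbb Z$.

Take the leftmost atom $z$, with mass $w_z$ and level $j$. Put $w'_z=\min(w_z,h2^{j/2})$ if $j\ge1$, and $w'_z=0$ if $j=0$. Move the mass $w'_z$ to $z+h2^{-j}$, which has a lower level when $j\ge1$. Move the remaining mass to $z+h$, which has the same level. Repeat until no mass is left in $[0,1]$. The process stays on a fixed finite grid and treats each point at most once.

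Since $1_{[z,\infty)}=1_{[z,z')}+1_{[z',\infty)}$ for $z'>z$, we obtain on $[0,1]$
$$g=\sum_z(w_z-w'_z)\phi_z+\sum_{j\ge1}e_j,\qquad e_j=\sum_{z\text{ of level }j}w'_z1_{[z,z+h2^{-j})}.$$
Mass never returns to a level which it has left, so $\sum w'_z\le1$ on each level. The intervals in $e_j$ are disjoint. Therefore $\|e_j\|_2^2\le h2^{j/2}\cdot h2^{-j}$ and $\sum_j\|e_j\|_2\le Ch$.

A box of level $j\ge1$ has a nonzero coefficient only if $w'_z=h2^{j/2}$, which happens at most $2^{-j/2}/h$ times. There are at most $1+1/h$ boxes of level zero. So $C/h$ boxes suffice. Their weighted sum is at most one on $[0,1]$, which gives regularity.

If $\chi\ge0$ is Lipschitz, multiplying the coefficient of $\phi_z$ by $\chi(z)$ gives an approximation of the same quality to $\chi g$. Nonincreasing $g$ are handled by reflection. It remains to write $g=f-c$ as a finite sum of such products.

Take $g$ right continuous and put $\delta=\inf g>0$. Every point of $[0,1]$ has an interval neighbourhood on which either the negative or the positive variation of $g$ is less than $\delta$. In the first case, with $v^-$ the negative variation function on that interval,
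$$g=(g+v^--\delta)+(\delta-v^-)$$
is a sum of two nonnegative monotone functions there. The second case is symmetric. Extend these functions by constants and use a finite Lipschitz partition of unity. ∎

## 4. BAYESIAN DENSITY ESTIMATION

In this section $F$, $m$ and $\theta$ are independent. The Dirichlet process has a fixed precision $J$ and a fixed base density bounded away from zero. We take
$$s_m=\lceil m/\log(m+2)\rceil\tag{4.1}$$
or $s_m=\lceil m^\tau\rceil$ with $1/2\le\tau<1$. The degree $m$ has probability $p_m\propto e^{-2m/s_m}$. Under (4.1), $m/s_m=\log m+o(1)$ and $p_m\asymp m^{-2}$.

The *Cao prior* has $\theta=0$. The *weighted prior* has $\theta=(\nu_1-1)/\nu_2$, where $\nu_1,\nu_2$ are independent and $P(\nu_i=k)=2^{-k}$ for $k\ge1$.

**Lemma 4.1** — *Suppose that for all large $n$ there are $m,\theta,N$ such that, with $h=s_m/m$ and $\epsilon_n^2=N\log n/n$,*

*(i) $h\to0$, $\epsilon_n\to0$ and $N\ge\max(h^{-d},n^\eta)$ for a fixed $\eta>0$;*

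*(ii) $\theta$ is zero or lies in a fixed compact subset of $(0,\infty)$, and has prior probability at least $n^{-C}$;*

*(iii) $s_m^{-1/2}+\|L_mf_0-f_0\|_2\le C\epsilon_n$;*

*(iv) $\|\Lambda G-(f_0-c)\|_2\le C\epsilon_n$ for a fixed $c>0$ and a regular $G$ with at most $CN$ atoms.*

*Then $r_n(f_0)=O(\epsilon_n)$, uniformly over any set of densities for which the hypotheses hold uniformly.*

**Proof:** We first bound the prior mass near $f_0$. We have $\int_IK_h(t-x)\,dx=1$ for $t\in[h,1]^d$, and $G$ has mass $O(h)$ outside this cube. So $\|G\|\le1-c/2$ for large $n$. Spread the mass $1-\|G\|$ evenly over $I_h\cap(h/16)\mathbb Z^d$. This gives a regular probability measure $G^*$ with at most $CN$ atoms. By (2.1), $\Lambda G^*-\Lambda G$ is constant on $I$.

Partition $I$ into cubes of side $n^{-2}$. Let $E_1,E_2,\dots$ be the cubes containing a point $t/(1+h)$ with $t$ an atom of $G^*$, and let $g_i$ be the total mass of the atoms belonging to $E_i$. Let $E_0$ be the rest of $I$ and $g_0=0$. We can write $F(E_i)=Y_i/\sum_lY_l$ with independent Gamma variables whose shapes lie in $[c'n^{-2d},J]$. Each event $g_i\le Y_i\le g_i+n^{-3}$ has probability at least $n^{-C}$. Hence, with probability at least $e^{-CN\log n}$,
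$$\sum_i|F(E_i)-g_i|\le CNn^{-3}.$$

On this event put $F'=\sum_ig_iF(\cdot\mid E_i)$. Since $K_h\le2^dN$ and $N\le n$, we have $\|\Lambda G_F-\Lambda G_{F'}\|_\infty\le C/n$. By (2.2), $G_{F'}$ arises from $G^*$ by moving mass a distance at most $\delta=1/m+2n^{-2}$. Here $\delta/h\le1/s_m+2/n\le C\epsilon_n^2$. Both $\Lambda G_{F'}$ and $\Lambda G^*$ are bounded by $C$, so (2.4) gives
$$\|\Lambda G_{F'}-\Lambda G^*\|_2^2\le C\delta/h\le C\epsilon_n^2.$$
For $x\in I$, the cube $x+h[7/16,9/16]^d$ contains a lattice point of mass at least $c'h^d$. After the move this mass lies in $x+h[3/8,5/8]^d$. Thus $\Lambda G_F\ge c'$ on $I$, and $f_F\ge c'$ by (2.3).

By (2.3), (iii) and (iv), $f_F-f_0$ is within $C\epsilon_n$ of a constant in $L^2$. Its integral is zero, so $\|f_F-f_0\|_2\le C\epsilon_n$. Since $p_m\ge c'e^{-2N}$, the set of $f$ with
$$\int f_0^2/f=1+\int(f-f_0)^2/f\le1+C\epsilon_n^2$$
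has prior mass at least $e^{-Cn\epsilon_n^2}$. Jensen's inequality on this set yields
$$ED_n^{-1}\le e^{C_1n\epsilon_n^2}.\tag{4.2}$$

We now use a stick-breaking sieve as in Shen et al. (2013). In both choices of $s_m$ we have $\sum_me^{-3m/(2s_m)}<\infty$. Hence $\Pi(m/s_m>x)\le Ce^{-x/2}$, and at most $Ce^{3x/2}$ degrees satisfy $m/s_m\le x$. For $B\ge1$, let $\mathcal F_n$ be the event that $m/s_m$, $\nu_1$ and $\nu_2$ are at most $Bn\epsilon_n^2$, and that the first $\lceil BN\rceil$ atoms of $F$ leave mass at most $1/n$. By (2.5) and $N\ge n^\eta$,
$$\Pi(\mathcal F_n^c)\le Ce^{-c'Bn\epsilon_n^2},$$
with $c'$ independent of $B$.

Round the weights and the positions $t(y)$ of these atoms to precision $n^{-3}$. By (2.3), (2.4) and $H^2\le\|\cdot\|_1$, the densities in $\mathcal F_n$ are covered by $e^{C(B)n\epsilon_n^2}$ Hellinger balls of radius $\epsilon_n$. Such balls are closed under mixing. For $\mathcal A=\{H(f,f_0)>M\epsilon_n\}$ with $M>2$, Lemma 2.1 gives
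$$ED_n(\mathcal A)^{1/2}\le Ce^{-c'Bn\epsilon_n^2/2}+e^{\{C(B)-(M-2)^2/2\}n\epsilon_n^2}.$$
The expected posterior probability of $\mathcal A$ is at most
$$E\{D_n(\mathcal A)/D_n\}^{1/4}\le\{ED_n(\mathcal A)^{1/2}\}^{1/2}\{ED_n^{-1}\}^{1/4}.$$
By (4.2), this is $O(e^{-n\epsilon_n^2})=O(\epsilon_n^2)$ if first $B$ and then $M$ are taken large. ∎

**Theorem 4.2** — *Let $d=1$, and let $f_0$ have bounded variation and be bounded away from zero. For the Cao prior and for the weighted prior, $r_n(f_0)=O((\log n/n)^\rho)$, where*

*(a) $\rho=1/(6-4\tau)$ if $s_m=\lceil m^\tau\rceil$ with $1/2\le\tau\le3/4$;*

*(b) $\rho=1/3$ if $s_m=\lceil m^\tau\rceil$ with $3/4\le\tau<1$, or if (4.1) holds.*

*The bound is uniform over monotone densities with values in $[1/A,A]$.*

**Proof:** For $g=1_{[z,1]}$, Chebyshev's inequality gives $|L_mg(x)-g(x)|\le\min\{1,m^{-1}(x-z)^{-2}\}$. Integrating against $|df_0|$, we get $\|L_mf_0-f_0\|_2\le Cm^{-1/4}$. Also $s_m^{-1/2}\le Cm^{-1/4}$.

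Take $\theta=0$ and $N=\lceil1/h\rceil$. By Theorem 3.5, Lemma 4.1 applies as soon as $h+m^{-1/4}\le C\epsilon_n$. In case (a) choose $m\asymp(n/\log n)^{2/(3-2\tau)}$. Then $\epsilon_n\asymp m^{-1/4}$ and $h\le Cm^{-1/4}$. In case (b) choose $m$ with $h\asymp(\log n/n)^{1/3}$. Then $\epsilon_n\asymp h$ and $m^{-1/4}\le Ch$. ∎

We come to the main result.

**Theorem 4.3** — *Assume (4.1). Let $d\ge1$, $\beta>1$ and $a=\max\{1,1/(\beta-1)\}$. For the weighted prior and every $A$,*
$$\sup_{f_0\in S^\beta(A)}r_n(f_0)=O\left(\Big(\frac{(\log n)^{d(1+a)}}{n}\Big)^{\beta/(2\beta+1)}\right).$$
*For the Cao prior, the supremum is $O\big(((\log n)^{2d}/n)^{1/3}\big)$.*

**Proof:** Let $\epsilon$ be the first rate and put $R=\epsilon^{-1/\beta}$. Take $\nu_2=\lceil\log n\rceil$ and $\nu_1=1+\lfloor(\beta-1)\nu_2\rfloor$. The resulting $\theta$ has prior probability at least $n^{-C}$ and satisfies $0\le\beta-1-\theta\le1/\log n$. Hence $R^{-1-\theta}\le C\epsilon$.

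For a large constant $B$, take $m=\lceil\exp\{B(\log n)^a\}\rceil$. Then $1/h=B(\log n)^a+o(1)$ and $h^\theta\log R\le2B^{1-\beta}$ for large $n$. So Theorem 3.4 applies. It gives (iv) of Lemma 4.1 with $N=\lceil h^{-d}R(\log n)^{d-1}\rceil$, for which $N\log n/n\asymp\epsilon^2$. Condition (iii) holds for large $B$, because $m\ge n^B$ and $S^\beta(A)$ is bounded in a Hölder space. This proves the first assertion.

For the Cao prior, repeat the argument with $\theta=0$, $m=\lceil n^B\rceil$ and $R=(n/(\log n)^{2d})^{1/3}$. ∎

**Remarks:** For large $A$, the class $S^\beta(A)$ contains a Hölder ball of order $\beta$, centred at the uniform density, of densities depending on $x_1$ only. The minimax rate on that ball is $n^{-\beta/(2\beta+1)}$. So the rate for the weighted prior is minimax up to the logarithm, although the prior involves neither $\beta$ nor $A$.

**Corollary 4.4** — *Assume (4.1), use the weighted prior, and let $f_0$ be bounded away from zero. Up to a power of $\log n$, the following bounds hold.*

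*(a) If $f_0$ is the restriction to $I$ of a function in the anisotropic Besov space $B^{(\beta_1,\dots,\beta_d)}_{p,q}$, with $1\le p,q\le\infty$ and $\beta=(\sum_i1/\beta_i)^{-1}>1$, then $r_n(f_0)=O(n^{-\beta/(2\beta+1)})$.*

*(b) If $f_0$ is a finite sum of finite products of functions, each Hölder of order $\alpha>k$ and depending on at most $k$ coordinates, then $r_n(f_0)=O(n^{-\alpha/(2\alpha+k)})$.*

**Proof:** Extend all functions to $\mathbb T^d$. In case (a), Jackson's theorem (cf. Nikol'skii (1975)) gives polynomials of degrees at most $2^{l\beta/\beta_i}$ within $C2^{-\beta l}$ of $f_0$ in $L^1$. Their successive differences give (2.6), since $j_i=\lceil l\beta/\beta_i\rceil$ satisfies $l\le|j|\le l+d$.

In case (b), the same argument gives (2.6) for each factor, in the supremum norm and with $\beta=\alpha/k$. This property is preserved by sums. It is also preserved by products: $u_ju'_{j'}$ has degree at most $2^{1+\max(j_i,j'_i)}$ in $x_i$, and the sum of $2^{-\beta(|j|+|j'|)}$ over the pairs with coordinatewise maximum $l$ is at most $C2^{-\beta|l|}$. Now apply Theorem 4.3. ∎

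Part (b) covers Markov random fields with such potentials and cliques of size at most $k$. The prior contains no graph. The next result shows that it also attains the minimax exponent on every ordinary Hölder class.

**Theorem 4.5** — *Assume (4.1) and use the weighted prior. If $f_0$ is positive and Hölder of order $\alpha>0$ on $I$, then $r_n(f_0)=O(n^{-\rho})$ for every $\rho<\alpha/(2\alpha+d)$.*

**Proof:** Put $c=\inf f_0/4$ and $\lambda=n^{1/(2\alpha+d)}$. Take a trigonometric polynomial $u$, of degree at most $\lambda$ in each variable, uniformly within $C\lambda^{-\alpha}$ of a periodic extension of $f_0-c$. On such polynomials $\mathrm{Id}-\Lambda$ has norm at most $dh\lambda$ for the supremum norm, by Bernstein's inequality.

Choose $m$ so that $h\lambda$ tends to a small positive constant. By the Neumann series, $\Lambda^{-1}u$ is bounded and positive on $I_h$ for large $n$. Apply Lemma 3.3 to the measure with this density, with a fixed integer $\theta$ and $R=\lambda^{\alpha/(1+\theta)}$. Lemma 4.1 gives $r_n(f_0)^2=O(\lambda^{-2\alpha}R(\log n)^d)$, and $\theta$ can be taken as large as we please. ∎

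## 5. COMPARISON WITH CLASSICAL BERNSTEIN POLYNOMIALS

Let $\mathcal B_M$ be the convex hull of the densities $\prod_iMb_{k_i}(M-1,x_i)$. By degree raising, it contains every generalized Bernstein density with $m\le M$. Put $e_M=\inf_{f\in\mathcal B_M}H(f,f_0)$. We write $W^\sigma_{\rm loc}$ for the local $L^2$-Sobolev space of order $\sigma$ on $(0,1)^d$.

**Lemma 5.1** — *If $f_0$ is bounded and $e_M=O(M^{-\sigma/2})$, then $f_0\in W^{\sigma'}_{\rm loc}$ for all $\sigma'<\sigma$.*

**Proof:** Let $\chi$ be smooth with compact support in $(0,1)^d$. For $b=b_k(M-1,\cdot)$ and $z=k-(M-1)x$ we have $b'=bz/\{x(1-x)\}$. By induction, $|b^{(r)}|\le Cb\,(\sqrt M+|z|)^r$ on compact subsets of $(0,1)$. Under the Beta density $Mb$, the $r$-th absolute moment of $z$ is $O(M^{r/2})$. Hence $\|\partial_i^r(\chi f)\|_1\le CM^{r/2}$ for $f\in\mathcal B_M$.

Take $f\in\mathcal B_M$ attaining $e_M$, and write
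$$f_0=f+2\sqrt{f_0}\,(\sqrt{f_0}-\sqrt f)-(\sqrt{f_0}-\sqrt f)^2.$$
The second term has $L^2$ norm at most $Ce_M$, and the third has $L^1$ norm $e_M^2$. Let $u$ be the $r$-th difference of $\chi f_0$ with step $t$ in a coordinate direction. It is bounded uniformly in $t$. Multiply the identity by $\chi$, take the same difference and integrate against $u$. This gives
$$\|u\|_2^2\le C(t\sqrt M)^r+Ce_M\|u\|_2+Ce_M^2.$$
For $0<\eta<1$, take $M=\lceil t^{-2(1-\eta)}\rceil$ and $r>2\sigma/\eta$. Then $\|u\|_2\le Ct^{\sigma(1-\eta)}$ for $t\le1$. So $\chi f_0\in B^{\sigma(1-\eta)}_{2,\infty}$ for every such $\eta$, which proves the lemma. ∎

**Theorem 5.2** — *Let $s_m=O(m^\tau)$ with $1/2\le\tau<1$, and let $(m,\theta)$ have any distribution. Given $(m,\theta)$, let $F$ be a Dirichlet process with precision $J_m$ and base distribution $F_m$. Suppose that the $J_m$ and the densities of the $F_m$ are bounded below by a positive constant, and that $F_m$ converges weakly to a distribution with density $f_*$.*

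*Let $f_0\ne f_*$ be a bounded density, and let $\sigma_0\ge0$ be such that $f_0\notin W^\sigma_{\rm loc}$ for all $\sigma>\sigma_0$. Then*
$$\limsup_{n\to\infty}n^{2\rho}EH^2(\hat f_n,f_0)=\infty\quad\text{for every }\rho>\rho_0:=\frac{\sigma_0}{2\sigma_0+2d(1-\tau)}.$$

**Proof:** Suppose that $EH^2(\hat f_n,f_0)=O(n^{-2\rho})$ for some $\rho\in(\rho_0,1/2)$. We bound $ED_n^{1/2}$ from both sides.

Given $m$, $\theta$ and the $n$ latent draws from $F$, the mean of $F$ dominates $J_mF_m/(J_m+n)$. Since the uniform distribution is mapped to the density 1, we get $\hat f_n\ge c'/(n+1)$. The Kullback-Leibler divergence satisfies $\mathrm{KL}(f_0,g)\le C(1+\log\|f_0/g\|_\infty)H^2(f_0,g)$ (Birgé and Massart (1998), Lemma 5). The chain rule, used as in Yang and Barron (1999), gives
$$-E\log D_n=\sum_{k<n}E\,\mathrm{KL}(f_0,\hat f_k)\le Cn^{1-2\rho}\log n.$$
By Jensen's inequality,
$$ED_n^{1/2}\ge\exp(-Cn^{1-2\rho}\log n).\tag{5.1}$$

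Let $M$ be large and $\ell=\lceil M^{1-\tau}\rceil$. The function $T_y$ is a nonnegative combination of products of Beta densities, with means within $Ch$ of $y$ and variances at most $1/m$. Its total weight is at most one, and equals one unless $y$ is within $Ch$ of the boundary. For $m>M$ we have $h+m^{-1/2}\le C/\ell$, so
$$\int|x-y|\,T_y(x)\,dx\le C/\ell.\tag{5.2}$$
The density $f_0$ is not uniform, so $\delta=\|f_0-1\|_1/(8+2\|f_0\|_\infty)$ lies in $(0,1)$. Put $k=\lfloor c_1\ell^d\rfloor$ for a small constant $c_1>0$. We divide the degrees $m>M$ into two groups.

First let $J_m\le k/\{e^2\log(1/\delta)\}$. By (2.5), outside an event of conditional prior probability at most $e^{-k}$, the first $k$ atoms of $F$ carry mass at least $1-\delta$. Let $S$ be the union of the cells of the grid of mesh $1/\ell$ which come within $C/(\delta\ell)$ of these atoms. For small $c_1$, the volume of $S$ is at most $\delta$. By (5.2) and Markov's inequality, $f=f_F$ satisfies
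$$\int_{I\setminus S}|f-\lambda|\le2\delta\quad\text{for some constant }\lambda\in[0,1].$$
For fixed $S$ this property is preserved by mixing. It implies
$$\|f_0-1\|_1\le2\|f_0-\lambda\|_1\le2\|f-f_0\|_1+2(3+\|f_0\|_\infty)\delta,$$
so $\|f-f_0\|_1\ge\delta$. There are at most $2^{\ell^d}$ sets $S$.

Next let $J_m>k/\{e^2\log(1/\delta)\}$. As $f_0-f_*$ is not constant, there is a Lipschitz function $\phi$ vanishing on the boundary of $I$, with $|\phi|\le1$, $\int\phi=0$ and $4\Delta:=\int\phi(f_0-f_*)>0$. By (5.2), $\int\phi f_F=\int\phi\,dF+O(1/\ell)$.

Put $\zeta=\phi-\int\phi\,dF_m-\Delta$, so that $|\zeta|\le3$. Write $F$ as a normalized Gamma process. Chernoff's bound with $z=\Delta/18$ gives
$$P\Big(\int\zeta\,dF>0\Big)\le\exp\Big\{-J_m\int\log(1-z\zeta)\,dF_m\Big\}\le e^{-J_m(z\Delta-9z^2)}=e^{-J_m\Delta^2/36}.$$
Outside this event, $\int\phi f_F\le\int\phi f_0-\Delta$ for large $M$. This property is preserved by mixing and implies $\|f-f_0\|_1\ge\Delta$.

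Apply Lemma 2.1 to the event $m\le M$, to the sets just found and to the exceptional events. Since $H\ge\|\cdot\|_1/2$, we obtain
$$ED_n^{1/2}\le e^{-ne_M^2/2}+(2^{\ell^d}+1)e^{-c'n}+Ce^{-c'\ell^d}.\tag{5.3}$$
Fix $\rho'\in(\rho_0,\rho)$ and take $n=\lceil\ell^{d/(1-2\rho')}\rceil$. Then $\ell^d=o(n)$, and the right side of (5.1) is $e^{-o(\ell^d)}$. So (5.3) forces $ne_M^2\le\ell^d$ for all large $M$. This means that
$$e_M=O(M^{-\sigma/2}),\qquad\sigma=\frac{2d(1-\tau)\rho'}{1-2\rho'}>\sigma_0.$$
By Lemma 5.1, this contradicts the hypothesis on $f_0$. ∎

Define the *exponent* of a prior at $f_0$ as the supremum of the $\rho$ for which $EH^2(\hat f_n,f_0)=O(n^{-2\rho})$. Petrone's prior is the case $s_m=1$, and Theorem 5.2 applies to it with $\tau=1/2$.

**Corollary 5.3** — *Take the uniform base distribution. Give Petrone's prior any distribution of the degree and any precisions with $\inf J_m>0$.*

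*(a) Let $d=1$. Let $f_0$ have bounded variation, be bounded away from zero and have a jump in $(0,1)$. The exponent of Petrone's prior is at most $1/4$. The exponent of the Cao prior with $s_m=\lceil m^\tau\rceil$, $1/2\le\tau\le3/4$, is exactly $1/(6-4\tau)$.*

*(b) Let $\beta>1$ and $f_0(x)\propto\prod_{i\le d}\{1+(x_i-\tfrac12)_+^{\beta-1}\}$. The exponent of Petrone's prior is at most $(2\beta-1)/(4\beta-2+2d)$. The exponent of the weighted prior with (4.1) is at least $\beta/(2\beta+1)$, which is strictly larger for every $d\ge1$.*

**Proof:** In (a), functions in $W^\sigma_{\rm loc}$ are continuous for $\sigma>1/2$. Apply Theorem 5.2 with $\sigma_0=1/2$, together with Theorem 4.2.

In (b), the truncated power belongs locally to $B^\beta_{1,\infty}$, and not to $W^\sigma_{\rm loc}$ for $\sigma>\beta-1/2$. Multiplying the univariate expansions gives (2.6). Apply Theorem 5.2 with $\sigma_0=\beta-1/2$, together with Theorem 4.3. ∎

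**Remarks:** Part (a) with $\tau>1/2$ establishes the conjectured improvement for Cao's original polynomials. No sequence $s_m=O(\sqrt m)$ gives an exponent above $1/4$ at such a density.

In Section 5 of Prakasa Rao (2005), the weight vector is Dirichlet with parameters $J_m(\gamma_{k+1}-\gamma_k)$, where the $\gamma_k$ are computed from a fixed prior guess. This is the case $s=1$ of our model, with a histogram as base distribution. Suppose that the guess has a density bounded away from zero, $\inf J_m>0$ and $s_m=o(m)$. Then these histograms are bounded below and converge weakly to the guess, so Theorem 5.2 applies with $\tau=1/2$, however large the averaging parameter is within this range.

We do not claim that the powers of $\log n$ in Section 4 are the best possible. Densities with zeros, and general mixed smoothness of order $\beta\le1$, are not covered by our upper bounds.
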